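# A Planar Collapse of Task Composition in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In deterministic MDPs, every task of the Boolean Task Algebra can be solved from a linear number of goal slices. Terrés-Caballero and van Hoof asked how many value functions are needed when transitions are stochastic, and gave an example with exponentially many optimal policies. We show that on planar maps the exponent is governed by the number of walls that carry goals, not by the number of goals. Suppose that $k$ goals lie along $f$ walls. We prove that on any $n$ states, the optimal values of any task coincide exactly with those of a task that switches between desired and undesired goals at most $2n+3f$ times along the walls. On maps of bounded degree it follows that $(kH/\varepsilon)^{O(f)}$ base tasks, fixed before the dynamics are known, suffice to solve all $2^k$ tasks to within $\varepsilon$ without further interaction. Here $H$ is the effective horizon. We also show that $(k/f)^{\Omega(f)}$ base tasks are necessary for any composition rule. Our base tasks give fractional rewards to a few goals, and this cannot be avoided: with Boolean base tasks, $2^{\Omega(k)}$ are necessary even for a single wall.

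## 1 Introduction

An agent that works in one environment for a long time should not have to learn every new task from the beginning. The Boolean Task Algebra (BTA) of Nangue Tasse et al. (2020) makes this precise for goal-reaching tasks. The agent learns a fixed collection of base tasks and derives the optimal value function of any other goal set from theirs. Terrés-Caballero and van Hoof (2026) show that with deterministic transitions this algebra collapses. Each goal contributes only two possible slices, and composition amounts to selecting among them.

They then ask how many value functions would be needed with stochastic transitions. Their counterexample has a different optimal action for every nonempty goal set, and they argue from it that no polynomial collection of policies can be combined optimally. However, it uses a single state that is adjacent to every goal. Navigation problems, such as their gridworlds with slip, have local moves and can be drawn in the plane. The example does not tell us what happens there.

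We show that a different collapse takes place on such maps. The goals along a wall are ordered, and planarity limits how finely a few states can tell apart the subsets of this order. However scattered a goal set is, its Q-values at a given state are exactly those of a task made of a few contiguous stretches of wall, with fractional rewards at their ends. This holds for arbitrary transition probabilities and action sets, and for maps of any size.

**Contributions.** We establish the following results.

1. We prove this collapse (Theorem 1). It implies that every optimal Q-function is, to any accuracy, a disjunction of conjunctions of shifted base Q-functions. For a fixed number of walls, the number of base tasks is polynomial in $k$ and does not depend on the horizon or the number of states (Theorem 2).
2. We give a zero-shot composition method. It needs only the map and approximate base Q-functions, and returns an $\varepsilon$-optimal policy for every task (Theorem 3).
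3. We show that the exponent must grow linearly with the number of walls (Theorem 4). We also show that Boolean base tasks are exponentially weaker than fractional ones, even when every target task is Boolean (Theorem 5).

## 2 Related work

**Composition under stochastic dynamics.** Nangue Tasse et al. (2022) extend the BTA to stochastic MDPs with bounds on the suboptimality of the composed policy. Exact composition is available in linearly solvable MDPs (Todorov, 2009; Infante et al., 2022), where the Bellman equation becomes linear. We work with the ordinary nonlinear equation.

Successor features (Barreto et al., 2017) support optimal transfer once a sufficiently rich policy basis has been built for the environment at hand (Alegre et al., 2022, 2025). Yang (2026) shows that menus of first actions can be exponentially smaller than libraries of complete policies when planning is deferred to test time. The policy caches of Parr (1998) and Hauskrecht et al. (1998) cover the possible exit values of a region, and a grid of such values is exponential in the number of exits. Our base tasks do not depend on the dynamics, and their number is polynomial in the number of exits.

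Our method fits a model that reproduces given Bellman backups, which is the value equivalence principle of Grimm et al. (2020). What we add is an explicit small family of tasks on which equivalence implies equivalence on all tasks.

**Planarity and sign changes.** Boundary matrices of planar networks are known to have positivity properties. See Curtis et al. (1998) for resistor networks and Fomin (2001) for hitting probabilities of Markov chains. Lemma 1 is an elementary statement of this kind. For linear functionals with few sign changes, representation by step functions with few switches is classical (Krein and Nudelman, 1977). Theorem 1 is an analogue for optimal control, where the linearization changes with the task. Its proof borrows Gaussian smoothing from the theory of total positivity (Gantmacher and Krein, 2002).

The number of faces that cover the terminals is an established parameter for planar network problems (Erickson et al., 1987; Krauthgamer and Rika, 2020). The formula in Theorem 2 is a form of the extension formula of McShane (1934). Proposition 1 adapts a standard construction for maxima of additive functions (Balcan et al., 2012).

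## 3 Framework

**Tasks and assumptions.** We consider a finite undiscounted MDP with states $\mathcal S$, actions $\mathcal A$, stochastic transition kernel $\rho$ and a set $\mathcal G\subset\mathcal S$ of $k$ absorbing goals. The non-terminal rewards are shared by all tasks and satisfy $r_{s,a}\le -c$ for some $c>0$. From every state, some policy reaches $\mathcal G$ with probability one.

A *task* is a vector $w\in[0,1]^{\mathcal G}$ of terminal rewards. It is *Boolean* if it is the indicator of a desired set $\mathcal G^+\subseteq\mathcal G$. These are the tasks of the BTA, normalized so that $r_\varnothing=0$ and $r_{\mathcal U}=1$. An optimal deterministic stationary policy exists, and the optimal values satisfy
$$
V^*_w(g)=w(g),\qquad V^*_w(s)=\max_a Q^*_w(s,a),\qquad Q^*_w(s,a)=r_{s,a}+\sum_{s'}\rho(s'\mid s,a)V^*_w(s')
$$
for $g\in\mathcal G$ and $s\notin\mathcal G$ (Bertsekas and Tsitsiklis, 1991). The terminal reward is received once, so $V^*_w$ and $Q^*_w$ are 1-Lipschitz in $w$ for the supremum norm. We define the *effective horizon*
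$$
H=\frac1c\max_s\big(1-V^*_\varnothing(s)\big),
$$
where $\varnothing$ is the zero task. Note that $H\ge\max\{1,1/c\}$.

**Maps and walls.** A *map* is an undirected graph on $\mathcal S$. We write $N(s)$ for the set consisting of $s$ and its neighbours, and $d=\max_s|N(s)|$. An MDP *lives on* the map if each $\rho(\cdot\mid s,a)$ is supported on $N(s)$.

**Definition 1.** The goals *lie on $f$ walls* if they can be split into $f$ lists $g_{i,1},\dots,g_{i,k_i}$ with the following property. Add one new vertex for each list and join it to the goals of that list. The resulting graph has a plane drawing in which the edges around each new vertex appear in the order of its list.

In a four-neighbour gridworld, the outer boundary is one wall and each free-standing obstacle is another. Only walls that carry goals are counted. Thus $f=1$ if all goals are placed against the outer boundary, whatever the interior looks like. An isolated goal in open space counts as a wall of its own.

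**Composition methods.** A *composition method* for a map consists of a finite set $\mathcal B$ of base tasks and a rule. As in the BTA, $\mathcal B$ is chosen before the dynamics are known. The rule receives the functions $Q^*_b$ for $b\in\mathcal B$ and a new task. It returns a policy without interacting with the environment.

## 4 A method for composition on planar maps

Throughout this section the goals lie on $f$ walls. We begin with a statement about linear systems, in which $\varphi$ and $\nu$ are row vectors.

**Lemma 1.** *(Proof in Appendix A.1.) Let $P$ be a nonnegative matrix on $\mathcal S$ whose row $s$ is supported on $N(s)$ and has sum at most $\beta<1$. Suppose that $\nu$ has at most $n$ nonzero entries and that $\varphi=\nu+\varphi P$. Then, ignoring zeros, the $f$ sequences $\varphi(g_{i,1}),\dots,\varphi(g_{i,k_i})$ have at most $2(n+f)$ sign changes in total.*

For a fixed policy, $\varphi(g)$ is the sensitivity of $\sum_s\nu(s)V(s)$ to the reward at $g$. The goals that raise this quantity therefore form a few stretches of wall. This suggests which base tasks to use.

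**Definition 2.** A task is *$m$-simple* if one can mark at most $m$ goals so that, on each wall, every run of consecutive unmarked goals has all rewards $0$ or all rewards $1$. Marked goals may have any reward in $[0,1]$.

**Theorem 1.** *(Proof in Appendix A.1.) For every task $w$ and every set $X\subseteq\mathcal S$ of at most $n$ states, there is a $(2n+3f)$-simple task $b$ such that*
$$
V^*_b(x)=V^*_w(x)\qquad\text{for all }x\in X.
$$
*In particular, for every non-terminal state $s$ there is a $(2d+3f)$-simple task $b$ with $Q^*_b(s,\cdot)=Q^*_w(s,\cdot)$.*

In the deterministic collapse, each goal slice of an extended value function is copied from one of two tasks. In Theorem 1, each state slice is copied from a simple task.

The difficulty is that changing the task changes the optimal policy, so no single linear system describes the values. We instead minimize a perturbed mismatch over all tasks. Lemma 1 applies to whichever linearization arises at the minimizer, and forces the minimizer to be simple.

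**The base tasks.** Fix $\eta\in(0,1]$ with $1/\eta$ an integer, and let $m=4d+3f$. Let $\mathcal B_\eta$ be the set of $m$-simple tasks whose rewards are multiples of $\eta$. There are at most $(2k)^m$ choices of marks, $(2/\eta)^m$ choices of marked rewards and $2^{m+f}\le4^m$ choices for the runs. Hence
$$
|\mathcal B_\eta|\le(16k/\eta)^{4d+3f}.\tag{1}
$$

These tasks generate all others under the element-wise disjunction ($\max$) and conjunction ($\min$) of the BTA, once constant shifts are allowed.

**Theorem 2.** *(Proof in Appendix A.2.) For every MDP on the map and every task $w$, there are finitely many constants $\kappa_{j,b}$ such that, for all $(s,a)$,*
$$
Q^*_w(s,a)\ \le\ \max_j\min_{b\in\mathcal B_\eta}\big(Q^*_b(s,a)+\kappa_{j,b}\big)\ \le\ Q^*_w(s,a)+2\eta .
$$

The same expression is used at every state, and the error does not depend on the horizon. Its constants depend on the task and the dynamics, so Theorem 2 is a statement about representation. We now show how to obtain a policy from the base Q-functions alone.

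**Zero-shot composition.** Suppose that we have estimates with $\|\hat Q_b-Q^*_b\|_\infty\le\eta$ for all $b\in\mathcal B_\eta$. Set $\hat V_b(s)=\max_a\hat Q_b(s,a)$ at non-terminal states and $\hat V_b(g)=b(g)$ at goals.

1. For each $(s,a)$, find a number $\tilde r_{s,a}\le-c$ and a distribution $\tilde\rho(\cdot\mid s,a)$ on $N(s)$ such that
$$
\Big|\hat Q_b(s,a)-\tilde r_{s,a}-\sum_{s'}\tilde\rho(s'\mid s,a)\hat V_b(s')\Big|\le2\eta\qquad\text{for all }b\in\mathcal B_\eta.\tag{2}
$$
2. Given a task $w$, compute its optimal Q-function $\tilde Q_w$ in the fitted MDP $(\tilde\rho,\tilde r)$ and act greedily.

The true MDP satisfies (2), so a solution exists. Other solutions may have very different transition probabilities. By Theorem 1, the differences do not matter for any task.

**Theorem 3.** *(Proof in Appendix A.2.) Let $\varepsilon\in(0,1]$ and $\eta=1/\lceil72H^2/\varepsilon\rceil$. For every solution of (2) and every task $w$, we have $\|\tilde Q_w-Q^*_w\|_\infty\le\varepsilon$, and the composed policy is $\varepsilon$-optimal in the true MDP from every state. The number of base tasks is $(kH/\varepsilon)^{O(d+f)}$.*

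**Computational cost.** Step 1 is performed once, and consists of one linear program in at most $d+1$ variables for each state-action pair. Step 2 is a planning problem on the map. The saving is thus in the number of value functions that must be learned. Unlike in the deterministic case, composition is not an array lookup.

## 5 Limits of composition

**Can the exponent be reduced?** The following bound holds for arbitrary rules, with exact base Q-functions and unlimited computation. It also allows base tasks with arbitrary real terminal rewards.

**Theorem 4.** *(Proof in Appendix A.3.) Let $k=qf$ with integers $q\ge2$ and $f\ge1$. There is a map with $d\le5$ and $k$ goals on $f$ walls with the following property. For every composition method with fewer than $(k/f)^{f/2}$ base tasks, there is an MDP on the map with $H\le200k$ in which the method loses at least $1/10$ from some state on some Boolean task.*

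Theorems 3 and 4 determine the worst-case number of base tasks up to a constant in the exponent. For $d\le5$, $H\le200k$, $f\le\sqrt k$ and any fixed $\varepsilon<1/10$, it is
$$
k^{\Theta(f)}.
$$
Taking $q=2$ shows that exponentially many can be needed when the goals are scattered over a planar map.

**Can the base tasks be Boolean?** Each task in $\mathcal B_\eta$ has at most $4d+3f$ fractional rewards. One might expect to be able to remove them when only Boolean tasks are of interest. This is not the case.

**Theorem 5.** *(Proof in Appendix A.3.) Let $k\ge5$ with $k\equiv1\pmod4$. There is a map with $d\le5$ and $k$ goals on one wall with the following property. For every composition method with at most $2^{(k-1)/8}$ base tasks, all Boolean, there is an MDP on the map with $H\le200k$ in which the method loses at least $1/40$ from some state on some Boolean task.*

On this map, Theorem 3 achieves any fixed accuracy with polynomially many base tasks. A small basis for the Boolean tasks therefore exists, but it cannot be found inside the Boolean algebra.

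**What happens without planarity?** Bounded degree alone does not give Theorem 2, even if the base tasks are chosen after seeing the dynamics.

**Proposition 1.** *(Proof in Appendix A.3.) For large even $k$, there is an MDP with $k$ goals and $d\le5$ with the following property. Let $\mathcal B\subset[0,1]^{\mathcal G}$. Suppose that the optimal Q-function of every Boolean task is within $1/20$ of an expression built from $(Q^*_b)_{b\in\mathcal B}$ by element-wise maxima, minima and constant shifts. Then $|\mathcal B|\ge2^{\Omega(k)}$.*

## 6 Conclusion

We studied how many value functions are needed for task composition under stochastic transitions. On planar maps, Theorem 1 shows that every task locally coincides with one that has few switches along the walls. When the number of walls is bounded, this gives a polynomial set of base tasks for both representation and zero-shot control (Theorems 2 and 3). Theorems 4 and 5 show that the number of walls is the correct exponent and that fractional base tasks are essential.

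Two questions remain open. We do not know whether the planning step can be replaced by a rule whose cost is polynomial in $k$ and independent of the size of the map. We also do not know whether Theorem 2 extends to scattered goals with polynomially many base tasks when these may depend on the dynamics.

## A Proofs

### A.1 Characterizing optimal value functions on planar maps

**Proof (Lemma 1).** A *sign component* is a connected component of the subgraph induced by $\{\varphi>0\}$ or by $\{\varphi<0\}$. We first bound their number.

Let $C$ be a positive component, and write $\varphi(C)$ and $\nu(C)$ for sums over $C$. If $s\notin C$ and $P(s,C)>0$, then $s$ is adjacent to $C$, so $\varphi(s)\le0$. Therefore
$$
\varphi(C)=\nu(C)+\sum_s\varphi(s)P(s,C)\le\nu(C)+\beta\,\varphi(C),
$$
and hence $\nu(C)>0$. Likewise, $\nu(C)<0$ for a negative component. Every sign component thus meets the support of $\nu$, so there are at most $n$ of them.

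Now take the plane drawing of Definition 1 and consider a wall with at least one sign change. Go around its added vertex, skip the goals where $\varphi=0$, and divide the others into maximal cyclic runs that belong to the same sign component. There are at least two runs, and at least as many runs as sign changes. Keep one edge from the added vertex to each run.

Do this for every such wall, and also keep a spanning tree of each sign component. Delete everything else and contract the trees. We obtain a plane bipartite multigraph with at most $n+f$ vertices, whose number of edges is at least the total number of sign changes.

Each remaining wall vertex has degree at least two, and consecutive edges around it end at different vertices. So no facial walk has length two. Since the graph is bipartite, facial walks have length at least four. Consider a connected component with $v$ vertices and $e\ge1$ edges. It has at most $e/2$ faces, so Euler's formula gives $e\le2v-4$. Summing over components proves the lemma. $\square$

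**Proof (Theorem 1).** Fix $w$ and $X$, and let $\delta\in(0,1)$.

*Smoothing the Bellman equation.* For $z\in\mathbb R^{\mathcal G}$, let $V^\delta_z$ be the solution of $V(g)=z(g)$ at goals and
$$
V(s)=\delta^2\log\sum_a\exp\Big(\delta^{-2}\Big[r_{s,a}+(1-\delta)\sum_{s'}\rho(s'\mid s,a)V(s')\Big]\Big)
$$
at other states. The right-hand side is a smooth contraction in $V$. Its Jacobian $P$ has zero rows at goals. At any other state $s$, its row is $1-\delta$ times a mixture of the distributions $\rho(\cdot\mid s,a)$. Thus $P$ satisfies the hypothesis of Lemma 1.

By the implicit function theorem, $V^\delta_z$ is smooth in $z$. For any fixed $\nu$,
$$
\frac{\partial}{\partial z(g)}\sum_x\nu(x)V^\delta_z(x)=\varphi(g),\qquad\text{where }\varphi=\nu(I-P)^{-1}\tag{3}
$$
and $P$ is evaluated at $V^\delta_z$.

We also have $V^\delta_z\to V^*_z$ as $\delta\to0$, uniformly for $z$ in bounded sets. Indeed, the soft maximum is within $\delta^2\log|\mathcal A|$ of the maximum. So $V^\delta_z$ is within $\delta\log|\mathcal A|$ of the optimal value for discount $1-\delta$. That value is a maximum over finitely many deterministic stationary policies. The discounted return of each policy tends to its total return, which is $-\infty$ if it fails to terminate with positive probability. This gives pointwise convergence. Uniformity follows because all these functions are 1-Lipschitz in $z$.

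*A perturbed matching problem.* For $y\in[0,1]^{\mathcal G}$, write $y_{i,j}=y(g_{i,j})$. Define $Ky\in[0,k]^{\mathcal G}$ by
$$
(Ky)(g_{i,l})=\sum_{j=1}^{k_i}\delta^{(l-j)^2}y_{i,j}.
$$
The matrix $K$ tends to the identity as $\delta\to0$. Let $y^\delta$ be a minimizer over $[0,1]^{\mathcal G}$ of
$$
\Phi_\delta(y)=\sum_{x\in X}\big(V^\delta_{Ky}(x)-V^*_w(x)\big)^2+\delta\sum_{i,j}\delta^{j^2}y_{i,j}.
$$
We have $0\le\Phi_\delta(y^\delta)\le\Phi_\delta(w)\to0$. Together with uniform convergence, this gives
$$
V^*_{y^\delta}(x)\to V^*_w(x)\qquad\text{for all }x\in X.\tag{4}
$$

*The minimizer is simple.* Let $\nu(x)=2\big(V^\delta_{Ky^\delta}(x)-V^*_w(x)\big)$ on $X$, and $\nu=0$ elsewhere. Let $\varphi$ be given by (3) at $z=Ky^\delta$. By the chain rule,
$$
\frac{\partial\Phi_\delta}{\partial y_{i,j}}(y^\delta)=\delta^{1+j^2}+\sum_{l=1}^{k_i}\varphi(g_{i,l})\,\delta^{(l-j)^2}=\delta^{j^2}\,p_i(\delta^{-2j}),
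$$
where
$$
p_i(t)=\delta+\sum_{l=1}^{k_i}\varphi(g_{i,l})\,\delta^{l^2}t^l .
$$
Each $p_i$ is a nonzero polynomial, even if $\varphi$ vanishes on wall $i$. By Descartes' rule of signs, its number of positive roots is at most the number of sign changes of its coefficients. The constant term contributes at most one sign change per wall. By Lemma 1, the polynomials therefore have at most $2(n+f)+f=2n+3f$ positive roots in total.

For each positive root $t$ of $p_i$, mark the first goal $g_{i,j}$ with $\delta^{-2j}\ge t$, if there is one. The partial derivative is nonzero at every unmarked goal. It also has the same sign at consecutive unmarked goals, since no root lies between their evaluation points.

At a minimizer over the cube, a positive partial derivative forces the coordinate to be $0$, and a negative one forces it to be $1$. Hence $y^\delta$ is $(2n+3f)$-simple.

*Passing to the limit.* The $(2n+3f)$-simple tasks form a finite union of closed faces of the cube, which is a compact set. Along a sequence $\delta\to0$, the tasks $y^\delta$ therefore converge to a $(2n+3f)$-simple task $b$. By (4) and continuity, $V^*_b=V^*_w$ on $X$.

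The statement about Q-values follows by taking $X=N(s)$. $\square$

### A.2 Composition from simple tasks

We round the marked rewards in Theorem 1 to multiples of $\eta$ and use the Lipschitz property. For every task $w$ and every $X$ with $|X|\le2d$, this gives some $b\in\mathcal B_\eta$ with
$$
|V^*_b(x)-V^*_w(x)|\le\eta\qquad\text{for all }x\in X.\tag{5}
$$
If $N(s)\subseteq X$, then also $|Q^*_b(s,a)-Q^*_w(s,a)|\le\eta$ for all $a$.

**Proof (Theorem 2).** Let $j=(s',a')$ range over the state-action pairs, and put
$$
\kappa_{j,b}=Q^*_w(s',a')-Q^*_b(s',a').
$$
Fix $(s,a)$. For $j=(s,a)$, every term of the minimum equals $Q^*_w(s,a)$. This proves the left inequality.

For an arbitrary $j$, choose $b$ by (5) with $X=N(s)\cup N(s')$. Then $Q^*_b(s,a)\le Q^*_w(s,a)+\eta$ and $\kappa_{j,b}\le\eta$. This proves the right inequality. $\square$

For Theorem 3 we use a standard comparison, stated in terms of costs. The *cost* of a policy is one minus its return. Equivalently, each step costs $-r_{s,a}\ge c$, and termination at $g$ costs $1-w(g)\ge0$.

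**Lemma 2.** *Consider any finite MDP with $r_{s,a}\le-c$, and let $0\le\lambda<1$. Let $J:\mathcal S\to[0,\infty)$ equal $1-w$ on $\mathcal G$, and define*
$$
D(s,a)=-r_{s,a}+\sum_{s'}\rho(s'\mid s,a)J(s')-J(s).
$$

*(i) If $D(s,\pi(s))\le\lambda c$ for all non-terminal $s$, then $\pi$ terminates almost surely and has cost at most $J/(1-\lambda)$.*

*(ii) If $D(s,a)\ge-\lambda c$ for all $(s,a)$, then every policy has cost at least $J/(1+\lambda)$.*

**Proof.** Run the policy from $s_0$ for $T$ steps or until termination. Let $C_T$ be the accumulated step cost and $s_T$ the final state.

In case (i), $D$ is at most $\lambda$ times the step cost. Summing along the trajectory gives
$$
(1-\lambda)\,\mathbb E[C_T]+\mathbb E[J(s_T)]\le J(s_0).
$$
So the expected duration is finite, and letting $T\to\infty$ gives the claim.

In case (ii), the same summation gives $(1+\lambda)\,\mathbb E[C_T]+\mathbb E[J(s_T)]\ge J(s_0)$. If the policy terminates almost surely, we again let $T\to\infty$. Otherwise its cost is infinite. $\square$

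**Proof (Theorem 3).** Fix $w$. For a pair $(s,a)$, choose $b$ by (5) with $X=N(s)$. Then $\hat Q_b(s,a)$ is within $2\eta$ of $Q^*_w(s,a)$, and $\hat V_b$ is within $2\eta$ of $V^*_w$ on $N(s)$. Substituting in (2) gives, for every $(s,a)$,
$$
\Big|Q^*_w(s,a)-\tilde r_{s,a}-\sum_{s'}\tilde\rho(s'\mid s,a)V^*_w(s')\Big|\le6\eta.\tag{6}
$$

Put $J=1-V^*_w$, so that $0\le J\le cH$. In the true MDP, the quantity in Lemma 2 is $D(s,a)=V^*_w(s)-Q^*_w(s,a)$. It is nonnegative and vanishes at optimal actions. By (6), its counterpart in the fitted MDP differs from it by at most $6\eta$.

Both parts of Lemma 2 therefore apply to the fitted MDP with $\lambda=6\eta/c\le6\eta H\le1/2$. That MDP has a terminating policy, and its optimal value function satisfies
$$
\|\tilde V_w-V^*_w\|_\infty\le2\lambda cH=12\eta H.
$$
Combining this with (6),
$$
\|\tilde Q_w-Q^*_w\|_\infty\le6\eta+12\eta H\le18\eta H\le\varepsilon .
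$$

Let $\pi$ be greedy for $\tilde Q_w$. In the true MDP, $D(s,\pi(s))\le36\eta H$. We apply Lemma 2(i) with $\lambda'=36\eta H/c\le36\eta H^2\le1/2$. The cost of $\pi$ exceeds the optimal cost $J$ by at most $2\lambda'cH=72\eta H^2\le\varepsilon$. $\square$

### A.3 Lower bounds

The proofs of Theorems 4 and 5 end in the same way. The map contains a state $z$ with two neighbours $x$ and $y$, and no transition enters $z$. Two actions of equal cost lead from $z$ to $x$ and to $y$. Suppose that
$$
V^*_b(x)=V^*_b(y)\ \text{ for all }b\in\mathcal B,\qquad|V^*_w(x)-V^*_w(y)|\ge\sigma.\tag{7}
$$
Exchanging the two actions at $z$ gives a second MDP with exactly the same base Q-functions. The rule must return the same policy for $w$ in both. In one of them, its first action at $z$ is wrong with probability at least $1/2$, so it loses at least $\sigma/2$.

In both proofs every action costs $c=1/(100k)$, plus an extra cost where indicated. Actions are repeated as needed to obtain a common action set, and repeated actions at $z$ are exchanged along with the originals. From every state, termination is possible at cost less than $1$, so $H\le200k$.

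**Proof (Theorem 4).**

*The map.* For each $i\le f$, take a cycle $v_{i,0},v_{i,1},\dots,v_{i,q}$ and a path $u_{i,1},\dots,u_{i,q}$. For $1\le j\le q$, join $v_{i,j}$ to $u_{i,j}$ and to a goal $g_{i,j}$. Take two further paths $s_1,\dots,s_f$ and $t_1,\dots,t_f$, and add the edges $s_iu_{i,1}$ and $t_iv_{i,0}$. Finally, add the edges $xs_1$, $xt_1$, $yt_1$, $zx$ and $zy$. All degrees are at most four.

To draw the map, place the cycles side by side with their goals inside. Put the $u$-paths and the $s$-path above them, the $t$-path below them, and $x,y,z$ on the left. The interiors of the cycles are the $f$ walls.

*The dynamics.* Choose a set $A=\{g_{1,j_1},\dots,g_{f,j_f}\}$ containing one goal from each wall.

- From $s_i$, the agent moves to $u_{i,1}$ with probability $1/(f-i+1)$, and otherwise to $s_{i+1}$.
- On the $i$-th $u$-path, it must move to $u_{i,j_i}$, then to $v_{i,j_i}$, and then to $g_{i,j_i}$.
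- From $t_i$, it may move to $v_{i,0}$ or, if $i<f$, to $t_{i+1}$.
- From a cycle vertex other than $v_{i,j_i}$, it may move along the cycle or enter the adjacent goal, if there is one. Moving along the cycle into $v_{i,j_i}$ has extra cost $1$.
- From $y$, it moves to $t_1$. From $x$, it may move to $t_1$, or to $s_1$ at extra cost $3/4$.

For $b\in\mathbb R^{\mathcal G}$, let $\alpha$ be the mean of $b$ on $A$, let $M$ be its maximum on $A$, and let $\mu$ be its maximum outside $A$. From $s_1$, the agent reaches a uniformly random goal of $A$. From $t_1$, it can reach any goal, and it pays the extra cost only for goals of $A$. These routes take at most $f+q+1\le2k$ steps. Hence
$$
\alpha-0.02\le V^*_b(s_1)\le\alpha,\qquad\max\{\mu,M-1\}-0.02\le V^*_b(t_1)\le\max\{\mu,M-1\}.
$$
Moreover,
$$
V^*_b(x)-V^*_b(y)=\max\big\{0,\ V^*_b(s_1)-\tfrac34-V^*_b(t_1)\big\}.
$$
For the Boolean task with $\mathcal G^+=A$, this difference is at least $0.23$.

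*Counting.* Say that $b$ *detects* $A$ if the difference is nonzero. In that case $\alpha-\mu>0.73$ and $M-\alpha<0.27$. If at least half of $A$ had reward at most $\mu$, we would have $\alpha\le(\mu+M)/2$, which contradicts these inequalities.

So more than half of the goals of $A$ have higher reward than every goal outside $A$. Rank the goals by $b$, breaking ties in a fixed way. The first $\lceil f/2\rceil$ of them must belong to $A$. Thus each $b$ detects at most $q^{f-\lceil f/2\rceil}$ of the $q^f$ possible sets.

If $|\mathcal B|<q^{f/2}$, some $A$ is detected by no base task. For this $A$, condition (7) holds with $\sigma=0.23$. $\square$

**Proof (Theorem 5).** Write $k=2h+1$, where $h$ is even.

*The map.* Take a path $v_1,\dots,v_{2h}$ and attach a goal $g_j$ to each $v_j$. Join a further goal $g_0$ to $v_{2h}$. Join each of $x$ and $y$ to $v_1$, $g_0$ and $z$. All degrees are at most four. Draw the cycle $v_1,\dots,v_{2h},g_0,x$ with $y$ and $z$ inside and the goals $g_1,\dots,g_{2h}$ outside. All goals then lie on one wall.

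*The dynamics.* Choose $A\subset\{g_1,\dots,g_{2h}\}$ with $|A|=h$. To *continue* from $v_j$ means to move to $v_{j+1}$, or to $g_0$ if $j=2h$.

- If $g_j$ is the $l$-th goal of $A$, there is a single action at $v_j$. It enters $g_j$ with probability $1/(2h-l+1)$ and otherwise continues.
- If $g_j\notin A$, the agent at $v_j$ chooses between entering $g_j$ and continuing.
- From both $x$ and $y$, it may move to $g_0$, or to $v_1$ at extra cost $1/4$.
- At $y$ there is a third action, with extra cost $1/16$. It leads to $g_0$ or $v_1$ with equal probability.

Put $u=V^*_b(v_1)-b(g_0)$. Then
$$
V^*_b(y)-V^*_b(x)=\max\Big\{0,\ \frac u2-\frac1{16}-\max\big\{0,\,u-\tfrac14\big\}\Big\}.\tag{8}
$$
This is nonzero only if $1/8<u<3/8$.

An agent that always continues from $v_1$ ends at each goal of $A$ with probability $1/(2h)$. It reaches each $v_j$ with probability at least $1/2$. The step costs along the path total at most $0.01$. For a Boolean task with desired set $\mathcal G^+$, we proceed by cases.

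- If $g_0\in\mathcal G^+$, then $u\le0$.
- If $g_0\notin\mathcal G^+$ and $\mathcal G^+\not\subseteq A$, the agent can continue until it reaches a desired goal outside $A$. So $u\ge0.49$.
- If $\mathcal G^+\subseteq A$, then $|\mathcal G^+|/(2h)-0.01\le u\le|\mathcal G^+|/(2h)$.

*Counting.* The difference (8) is therefore nonzero only if $\mathcal G^+\subseteq A$ and $|\mathcal G^+|>h/4$. A uniformly random $A$ contains a fixed set $\mathcal G^+$ with probability at most $2^{-|\mathcal G^+|}$. So each Boolean task makes (8) nonzero with probability less than $2^{-h/4}$.

If $|\mathcal B|\le2^{h/4}=2^{(k-1)/8}$, there is an $A$ for which (8) vanishes on all base tasks. Now let $w$ desire exactly half of the goals of $A$. Then $0.24\le u\le0.25$, and (8) exceeds $1/20$. Thus (7) holds with $\sigma=1/20$. $\square$

**Proof (Proposition 1).** A random set of $k/2$ goals meets a fixed set of that size in more than $3k/8$ goals with probability $2^{-\Omega(k)}$. Greedy selection therefore gives a family $\mathcal C$ of $2^{\Omega(k)}$ sets of size $k/2$ whose pairwise intersections have size at most $3k/8$.

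For each nonempty $\mathcal D\subseteq\mathcal C$, create a state-action pair after which the agent chooses a set $T\in\mathcal D$ and is sent to a uniformly random goal of $T$. Implement the choices, the lotteries and the merging of routes by binary trees, so that all degrees are at most four. Give every step a cost so small that no trajectory accumulates more than $0.01$.

At the pair for $\mathcal D$, the task with desired set $T\in\mathcal C$ has Q-value at least $0.99$ if $T\in\mathcal D$, and at most $0.75$ otherwise. For any two different subfamilies, one of the approximating expressions therefore differs by at least $0.14$ between their pairs.

These expressions are 1-Lipschitz in the vector of base Q-values, for the supremum norm. Hence some base Q-function also differs by at least $0.14$ between the two pairs. All base Q-values lie in $[-0.01,1]$, which can be divided into eight intervals shorter than $0.14$. It follows that $8^{|\mathcal B|}\ge2^{|\mathcal C|}-1$, and so $|\mathcal B|\ge2^{\Omega(k)}$. $\square$
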